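# Q-Matrices and Local Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kelly and Watson proved that the set of $4\times4$ nondegenerate Q-matrices is not open. We determine, up to a constant factor, how small the dimension of the set of $n\times n$ Q-matrices can be near a nondegenerate member. It is always at least $2n-1$. For every $n\geq 9$ we give an explicit rational nondegenerate Q-matrix near which it is at most $16n-64$: in any nearby Q-matrix, $(n-8)^2$ of the entries are analytic functions of the others. We also give a $6\times6$ nondegenerate Q-matrix near which the Q-matrices form exactly a manifold of codimension three. For no $n\geq6$ are all nondegenerate Q-matrices limits of interior points of the set of Q-matrices.

## 0. NOTATION

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $M_{\cdot j}$ is the $j$th column of the matrix $M$. For real $a$, put $a^+=\max(a,0)$ and $a^-=\max(-a,0)$; on vectors these operations act componentwise. The cone of nonnegative combinations of $v_1,\dots,v_k$ is $\mathcal C(v_1,\dots,v_k)$. A square matrix with no zero principal minor is called *nondegenerate*.

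The *local dimension* $\dim_M S$ of a semialgebraic set $S$ at $M\in S$ is the dimension of $S\cap U$ for all sufficiently small open balls $U$ about $M$.

## 1. INTRODUCTION

The linear complementarity problem with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a solution of

$$w-Mz=q,\qquad w\geq0,\quad z\geq0,\quad w^{\mathsf T}z=0 .$$

If there is one for every $q$, then $M$ is a *Q-matrix*. Geometrically, the $2^n$ complementary cones of $M$ cover $\mathbb R^n$ [7]. The set $\mathcal Q_n$ of Q-matrices of order $n$ is semialgebraic by the Tarski–Seidenberg theorem.

Nondegenerate Q-matrices of order three remain Q-matrices under small perturbations [5, 10], and so do nondegenerate matrices of nonzero degree in any order [1, 4]. Kelly and Watson [5, Theorem 9] found a nondegenerate Q-matrix of order four that does not. Morris [6] later showed that even the signs of all the subdeterminants do not decide membership in $\mathcal Q_n$. There are finite characterizations in low orders [2, 3] and a homological characterization in general [8].

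A boundary point such as that of [5] might still be a Q-matrix after half of all small perturbations. Our question is how few perturbations can preserve the property. Put

$$\mu(n)=\min\{\dim_M\mathcal Q_n : M\in\mathcal Q_n\text{ nondegenerate}\}.$$

The failure of openness does not exclude $\mu(n)=n^2$, and we know of no published upper bound smaller than this. We prove that

$$2n-1\leq\mu(n)\leq16n-64\qquad(n\geq9),$$

and that $\mu(n)\leq n^2-3$ for $n\geq6$.

Two geometric ideas are taken from [5]: a self-crossing cycle of complementary simplices, and a covering that only just succeeds at a particular point. The piecewise linear formulation and the use of degree are standard [1, 4]. We turn inequalities into equations by a positive linear dependence, as one does with a stress in a tensegrity framework [9]. The new feature is that six indices suffice to impose about $n^2$ independent equations on the matrix.

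The lower bound is proved in Sec. 2. Section 3 constructs a nondegenerate matrix $\mathcal M_n$ for each $n\geq6$, and Sec. 4 shows that it is a Q-matrix. Section 5 describes the Q-matrices near $\mathcal M_n$ and ends with the main result, Theorem 9.

## 2. A LOWER BOUND

**THEOREM 1.** *If $M\in\mathcal Q_n$ is nondegenerate, then $\dim_M\mathcal Q_n\geq2n-1$.*

*Proof.* Join $i$ and $j$ by an edge when $M_{ij}$ or $M_{ji}$ is nonzero. The components of this graph express $M$ as a direct sum of Q-matrices. A block triangular matrix with these diagonal blocks is a Q-matrix, by back substitution. Hence arbitrarily near $M$ there is an $M'\in\mathcal Q_n$ with nonzero diagonal and connected graph.

For positive diagonal $D_1,D_2$, the matrix $D_1M'D_2$ is in $\mathcal Q_n$. The differential of this parametrization at $(I,I)$ sends $(\lambda,\nu)$ to $((\lambda_i+\nu_j)M'_{ij})$. On its kernel $\nu=-\lambda$, and $\lambda$ is constant by connectedness. So its rank is $2n-1$, and $\mathcal Q_n$ contains a manifold of that dimension through $M'$. ∎

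## 3. PRELIMINARIES ON A PIECEWISE LINEAR MAP

Let $F(\xi)=A\xi^-+B\xi^+$, where $A$ and $B$ are $n\times n$ with columns $a_i=F(-e_i)$ and $b_i=F(e_i)$. If $A$ is nonsingular and $M=-A^{-1}B$, then $F(\xi)=A(w-Mz)$ with $w=\xi^-$ and $z=\xi^+$. Thus $M$ is a Q-matrix iff $F$ is onto. It is nondegenerate iff on every orthant $F$ agrees with a nonsingular linear map. In that case $\|F(\xi)\|/\|\xi\|$ is bounded away from zero.

Fix $n=N+6$ with $N\geq0$, and put

$$m=\min(N,3),\qquad\gamma=2^m-1,\qquad\epsilon=\tfrac1{100}.$$

Write $\xi=(s,t,u,v,x,y,p_1,\dots,p_N)$ and abbreviate

$$r=3s-2t,\qquad c=3t-s,\qquad g=2|s|+|t|,\qquad\rho=r+\epsilon(x-y).$$

Our map is

$$
\begin{aligned}
F_1&=|s|-|t|+\epsilon(2|u|+|v|)+2\textstyle\sum_j p_j^+-2\gamma\rho,\\
F_2&=u-r,\qquad F_3=v-|u|,\\
F_4&=|x|+|y|-g,\qquad F_5=|x|-|y|-|v|,\qquad F_6=x+y-c,\\
F_{6+j}&=p_j-\textstyle\sum_{k<j}p_k^+-\rho\qquad(1\leq j\leq N).
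\end{aligned}\tag{1}
$$

It has the form $A\xi^-+B\xi^+$. Lemma 3 will show that $A$ is nonsingular, and we define $\mathcal M_n=-A^{-1}B$.

Informally, $(x,y)\mapsto(|x|+|y|,\,|x|-|y|,\,x+y)$ traces the cone over a self-crossing quadrilateral. For certain $q$, solvability depends on its two sheets meeting exactly. The signs of $u$ and $v$ give four ways of detecting a gap between the sheets. The signs of the $p_j$ select the entries of the matrix on which the gap depends.

**LEMMA 2.** *Given $q$, the equations $F_{6+j}=q_{6+j}$ determine $p_1,\dots,p_N$ as continuous functions of $\rho$. Put $\phi(\rho)=2\sum_jp_j^+-2\gamma\rho$.*

(a) *The function $\phi$ is convex and piecewise linear. Each of its slopes is zero or has absolute value at least $2$, and its last slope is nonnegative.*

(b) *Let $J\subset\{1,\dots,N\}$ have $m$ elements. One can choose $q_7,\dots,q_n$ so that, for $|\rho|\leq8$, $p_j>0$ when $j\in J$ and $p_j<0$ when $j\notin J$. Then $\phi$ equals its minimum throughout $[-8,8]$.*

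*Proof.* Put $S_j=\rho+\sum_{k\leq j}p_k^+$. Then $p_j=S_{j-1}+q_{6+j}$ and $S_j=S_{j-1}+(S_{j-1}+q_{6+j})^+$. So each $S_j$ is an increasing convex function of $\rho$. Where exactly $k$ of the $p_j$ are positive, $\phi=2(S_N-2^m\rho)$ has slope $2(2^k-2^m)$, and $k=N$ for large $\rho$. This proves (a).

For (b), choose the $q_{6+j}$ successively, each with the required sign and large absolute value. The slope on $[-8,8]$ is then zero. ∎

For given $q$, define functions of $(s,t)$ by

$$u=r+q_2,\quad v=|u|+q_3,\quad G=g+q_4,\quad E=|v|+q_5,\quad C=c+q_6 .$$

The equation $F(\xi)=q$ is then equivalent to

$$|x|+|y|=G,\qquad|x|-|y|=E,\qquad x+y=C,\tag{2}$$

$$H:=|s|-|t|+\epsilon(2|u|+|v|)+\phi\big(r+\epsilon(x-y)\big)-q_1=0.\tag{3}$$

**LEMMA 3.** *On every orthant $F$ agrees with a nonsingular linear map. Hence $\mathcal M_n$ is defined and nondegenerate.*

*Proof.* Fix an orthant with signs $\sigma_s,\sigma_t,\dots$, and suppose that the corresponding linear map sends $\xi\neq0$ to zero. Then $u=r$, $v=\pm r$, and

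$$\sigma_xx+\sigma_yy=2\sigma_ss+\sigma_tt,\qquad\sigma_xx-\sigma_yy=\pm r,\qquad x+y=c.$$

The last $N$ equations are triangular in the $p_j$. Thus $(s,t)=0$ would imply $\xi=0$. After rescaling $\xi$, the possibilities are as follows.

| Signs | Relations | $(s,t)$ | $r$ |
|---|---|---|---|
| $\sigma_x=-\sigma_y$ | $c=\pm r$, $\ x-y=\pm2s\pm t$ | $(5,4),\ (-1,2)$ | $7,\ -7$ |
| $\sigma_x=\sigma_y$ | $c=\pm2s\pm t$, $\ x-y=\pm r$ | $(2,3),\ (4,3),\ (-2,1),\ (-4,1)$ | $0,\ 6,\ -8,\ -14$ |

The first component of the image is

$$\sigma_ss-\sigma_tt+\epsilon(\pm2r\pm r)+\kappa\rho,$$

where $\kappa=0$ or $|\kappa|\geq2$, by the calculation in Lemma 2. Always $|\sigma_ss-\sigma_tt|\geq1$. If $r=0$, then $\rho=0$ and the component is nonzero.

In the other cases $|r|\leq14$, $|s|+|t|\leq\frac97|r|$ and $|x-y|\leq2|r|$. The absolute value of the component is at least $1-42\epsilon>0$ if $\kappa=0$. It is at least $\big(2(1-2\epsilon)-\frac97-3\epsilon\big)|r|>0$ if $|\kappa|\geq2$. Each case is a contradiction. ∎

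*Observation.* The function $\Theta_\infty=\min(c-|r|,\,g-c)$ vanishes exactly on the rays through $(5,4)$ and $(2,3)$. It is positive in the acute sector between them and negative elsewhere. Indeed, $c\geq|r|$ means $5t\geq4s$ and $t\geq-2s$. In that region $g-c=r$ if $s\geq0$, while $g-c=|s|-2t<0$ if $s<0$.

## 4. THE COVERING PROPERTY

**THEOREM 4.** *For every $n\geq6$, $\mathcal M_n$ is a Q-matrix.*

*Proof.* Suppose that $q$ is not in the range of $F$. In the $(s,t)$ plane consider the closed sets

$$Z_0=\{|E|\leq G,\ C=G\},\qquad Z_\theta=\{|E|\leq G,\ C=\theta E\}\quad(\theta=\pm1).$$

On $Z_0$, system (2) has the solution $x=\frac12(G+E)$, $y=\frac12(G-E)$, for which $x-y=E$. On $Z_\theta$ it has the solution $x=\frac\theta2(G+E)$, $y=-\frac\theta2(G-E)$, for which $x-y=\theta G$. Substitution in (3) gives continuous functions $H_0,H_1,H_{-1}$ on the respective sets. None of them vanishes.

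*The signs agree on overlaps.* On $Z_0\cap Z_\theta$ we have $E=\theta G$, so $H_0=H_\theta$. Now suppose that

$$H_\theta(P)<0<H_{-\theta}(P)$$

at some $P\in Z_1\cap Z_{-1}$. At $P$ we have $C=E=0$. Let $r_0,G_0$ be the values of $r,G$ there, and put $\rho_0=r_0-\theta\epsilon G_0$. The two values of $H$ differ only in the term $\phi$, so $G_0>0$ and $\phi(\rho_0)>\phi(r_0+\theta\epsilon G_0)$. Lemma 2(a) gives

$$\phi(\rho)\geq\phi(\rho_0)+2|\rho-\rho_0|\qquad\text{whenever }-\theta(\rho-\rho_0)\geq0.\tag{4}$$

The pair $(r,C)$ is an affine coordinate system on the plane, and $E$ is a piecewise linear function of $r$ with slopes $\pm1$. So the curve $C=\theta E$ is parametrized by $r$, with segments parallel to $(5,4)$ or $(-1,2)$. Per unit change in $r$ along this curve, $G$ changes by at most $2$, and $|s|-|t|+\epsilon(2|u|+|v|)$ changes by at most $\frac97+3\epsilon$.

Put $\tau=G_0/3$, and follow the curve from $P$ to the point $P'$ where $r=r_0-\theta\tau$. Throughout, $|E|\leq\tau\leq G\leq5\tau$, so the path stays in $Z_\theta$. At $P'$ the argument $\rho=r+\theta\epsilon G$ satisfies

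$$-\theta(\rho-\rho_0)=\tau-\epsilon(G+G_0)\geq(1-8\epsilon)\tau .$$

By (4),

$$H_\theta(P')\geq H_{-\theta}(P)+\big(2(1-8\epsilon)-\tfrac97-3\epsilon\big)\tau>0 .$$

Thus $H_\theta$ vanishes on the path, which is impossible.

It follows that $Z_0\cup Z_1\cup Z_{-1}$ is the union of two disjoint closed sets $Z^+$ and $Z^-$, on which the functions $H_i$ are respectively positive and negative.

*The signs differ at infinity.* Let $\Theta=\min(C-|E|,\,G-C)$. Its zeros lie in $Z^+\cup Z^-$, and $\Theta-\Theta_\infty$ is bounded. On a large circle about the origin, $\Theta$ therefore has the sign of $\Theta_\infty$ outside two short arcs: $I_+$ about the direction $(5,4)$, and $I_-$ about the direction $(2,3)$. It changes sign across each arc.

Let the radius tend to infinity. At zeros of $\Theta$ in $I_+$ we have $|s|-|t|\to+\infty$, $r\to+\infty$ and $G/r\to2$. Hence $\rho\to+\infty$, and $\phi(\rho)$ is bounded below. These zeros eventually lie in $Z^+$.

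At zeros in $I_-$ we have $s,t>0$ and $0=G-C=r+q_4-q_6$. These points lie in $Z_0$, and $r,u,v,E,\rho$ are constant on them. Since $|s|-|t|\to-\infty$, they eventually lie in $Z^-$.

Put $\Psi=\operatorname{dist}(\cdot,Z^-)-\operatorname{dist}(\cdot,Z^+)$. The continuous map $(\Theta,\Psi)$ has no zero in the plane. On a large circle it passes from $\Theta<0$ to $\Theta>0$ avoiding the negative $\Psi$-axis, and returns avoiding the positive $\Psi$-axis. Its winding number is $\pm1$, a contradiction. ∎

## 5. THE STRUCTURE OF $\mathcal Q_n$ NEAR $\mathcal M_n$

For $M$ near $\mathcal M_n$, keep $A$ fixed and put $b_i(M)=-AM_{\cdot i}$ and $F_M(\xi)=A\xi^--AM\xi^+$. Then $M$ is nondegenerate, and it is a Q-matrix iff $F_M$ is onto. A sign in position $i$ is said to *select* $b_i(M)$ if it is positive and $a_i$ if it is negative.

We first find points covered by $F$ only twice. Fix an $m$-element set $J\subset\{1,\dots,N\}$ and signs $\alpha,\beta\in\{1,-1\}$. Define $q^*$ by taking its last $N$ coordinates from Lemma 2(b) and setting

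$$(q_1^*,\dots,q_6^*)=(\min\phi+24\epsilon,\ 8\alpha,\ 8\beta-8,\ 1,\ -8,\ 0).$$

**LEMMA 5.** *The equation $F(\xi)=q^*$ has exactly two solutions $\xi^\theta$, $\theta=\pm1$. They have*

$$(s,t,u,v,x,y)=(0,\,0,\,8\alpha,\,8\beta,\,\theta/2,\,-\theta/2),$$

*with $p_j>0$ for $j\in J$ and $p_j<0$ otherwise.*

*Proof.* By (2) and (3), these are exactly the solutions with $s=t=0$.

Consider any solution. The quantities $|u|-8$ and $E=|v|-8$ have absolute value at most $|r|$, with equality if $|r|\leq8$. From (3),

$$|t|\geq|s|-3\epsilon|r|,\qquad\text{and}\qquad|t|\leq|s|+3\epsilon|r|\quad\text{if }|\rho|\leq8.\tag{5}$$

From (2), $|E|\leq|c|\leq g+1$, and one of the following holds:

$$|c|=g+1,\ \ |x-y|=|E|;\qquad\text{or}\qquad|c|=|E|,\ \ |x-y|=g+1.\tag{6}$$

We use only these facts and $|\rho|\leq|r|+\epsilon|x-y|$. They are unaffected by replacing $(s,t)$ with $(-s,-t)$, so suppose $t\geq0$ and $(s,t)\neq0$. Since $|r|\leq3|s|+2t$, the first inequality in (5) gives $t>0$ and $|s|\leq\frac65t$. In particular $c>0$.

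If $r\geq0$, then $s>0$, $g-c=r\geq0$, and $c-r=5t-4s>0$. Thus $|E|<c<g+1$, contrary to (6).

If $r<0$, then $c-g=|r|$ when $s\geq0$, and $c-g=2t-|s|\geq|r|/7$ when $s<0$. Therefore $g<c$, $|r|\leq7$, and $|E|=|r|$. Either alternative in (6) now gives $|x-y|\leq8$, so $|\rho|\leq8$. The inequality $c\geq|r|$ says $s\geq-t/2$, while $r<0$ says $s<2t/3$. Hence $|s|\leq\frac23t$ and $|r|\leq\frac72t$. The second inequality in (5) yields $t\leq(\frac23+\frac{21}2\epsilon)t<t$, a contradiction. ∎

Let $L_M^\theta$ be the span of the $n-2$ vectors selected by the signs of $\xi^\theta$ in positions $3,\dots,n$. Let $\Lambda_M^\theta$ be the union of the four sets

$$L_M^\theta+\mathcal C(f_1,f_2),\qquad f_1\in\{a_1,b_1(M)\},\quad f_2\in\{a_2,b_2(M)\}.$$

If $\xi$ and $\eta$ have the signs of $\xi^\theta$ in positions $3,\dots,n$, and $\eta$ has $s=t=0$, then

$$F_M(\xi)-F_M(\eta)\in\Lambda_M^\theta.\tag{7}$$

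**LEMMA 6.** *For $M$ sufficiently near $\mathcal M_n$, $-\theta\alpha\beta e_1\notin\Lambda_M^\theta$.*

*Proof.* Exclusion from each of the four sets means that one of two coordinates in a complementary basis is negative. This is an open condition, so we may take $M=\mathcal M_n$.

Then $\Lambda_M^\theta$ is the range of (1) after every variable except $s,t$ is linearized according to its sign at $\xi^\theta$. Suppose that a value of this map is a multiple of $e_1$. Then $u=r$, $v=\alpha r$, and $c=x+y=\theta\alpha\beta r$. Since $|J|=m$, the terms in $p_j$ and $\rho$ cancel from the first component, which is

$$|s|-|t|+\epsilon\alpha(2+\beta)r .$$

If $\theta\alpha\beta=1$, then $(s,t)=\lambda(5,4)$ and this is at least $(1-21\epsilon)|\lambda|\geq0$. If $\theta\alpha\beta=-1$, then $(s,t)=\lambda(-1,2)$ and it is at most $-(1-21\epsilon)|\lambda|\leq0$. ∎

Next we measure the gap between the two sheets. Let $V_J(M)$ be the span of

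$$a_5,\quad a_6,\quad b_6(M),\quad b_{6+j}(M)\ \ (j\in J),\quad a_{6+j}\ \ (j\notin J).$$

Write $h=-2\gamma e_1-\sum_je_{6+j}$ for the coefficient of $\rho$ in (1). At $\mathcal M_n$,

$$
\begin{aligned}
a_5&=e_4+e_5-e_6-\epsilon h,&b_5&=e_4+e_5+e_6+\epsilon h,\\
a_6&=e_4-e_5-e_6+\epsilon h,&b_6&=e_4-e_5+e_6-\epsilon h,\\
a_{6+j}&=-e_{6+j},&b_{6+j}&=2e_1+e_{6+j}-\textstyle\sum_{k>j}e_{6+k}.
\end{aligned}\tag{8}
$$

If $J=\{j_1<\dots<j_m\}$, then $\sum_i2^{i-1}b_{6+j_i}\equiv-h$ modulo the $a_{6+j}$ with $j\notin J$. Hence $V_J(\mathcal M_n)$ contains $h,e_4,e_5,e_6$ and $b_5$. Its $n-3$ listed generators, together with $e_1,e_2,e_3$, form a basis of $\mathbb R^n$.

**DEFINITION.** For $M$ near $\mathcal M_n$, the *defect* $d_J(M)$ is the unique vector of $\operatorname{span}(e_1,e_2,e_3)$ congruent to $b_5(M)$ modulo $V_J(M)$.

The defect is an analytic function of $M$, and $d_J(\mathcal M_n)=0$.

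**LEMMA 7.** *Every Q-matrix $M$ sufficiently near $\mathcal M_n$ satisfies $d_J(M)=0$ for all $m$-element sets $J$.*

*Proof.* There are finitely many $J$, so fix one. Given $\alpha,\beta$, let $W(M)$ be spanned by $V_J(M)$ and the vectors selected by $\alpha$ and $\beta$ in positions 3 and 4. At $\mathcal M_n$ these two vectors are

$$2\epsilon e_1+\alpha e_2-e_3,\qquad\epsilon e_1+\beta e_3-e_5 .$$

So $W(M)$ is a hyperplane not containing $e_1$. Let $\ell_M$ be the linear functional that vanishes on it and has $\ell_M(e_1)=1$. At $\mathcal M_n$, the restriction of $\alpha\beta\ell_M$ to $\operatorname{span}(e_1,e_2,e_3)$ has coefficient vector

$$\nu_{\alpha\beta}=\big(\alpha\beta,\ -\epsilon\beta(2+\beta),\ -\epsilon\alpha\big).$$

We claim that all Q-matrices sufficiently near $\mathcal M_n$ satisfy

$$\alpha\beta\,\ell_M(d_J(M))\leq0.\tag{9}$$

If not, let $M\to\mathcal M_n$ through a sequence of Q-matrices violating (9), and put $\lambda=\ell_M(d_J(M))=\ell_M(b_5(M))$. The difference $F_M(\xi^1)-F_M(\xi^{-1})$ tends to zero. It is congruent modulo $W(M)$ to $\frac12b_5(M)$, and hence to $\frac\lambda2e_1$.

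Each vector in the given basis of $W(M)$ is selected by $\xi^1$ or $\xi^{-1}$. We can therefore remove the component in $W(M)$ by changes, tending to zero, in positions $3,\dots,n$ of these two points. This gives $\eta^\theta\to\xi^\theta$, still with $s=t=0$, such that

$$F_M(\eta^1)-F_M(\eta^{-1})=\tfrac\lambda2e_1 .$$

The midpoint $q$ of these two values tends to $q^*$, and

$$q-F_M(\eta^\theta)=-\tfrac{\theta\lambda}4e_1\qquad(\theta=\pm1).$$

The right side is a positive multiple of $-\theta\alpha\beta e_1$.

Choose $\xi$ with $F_M(\xi)=q$. These solutions are bounded, by Lemma 3 and the convergence of $M$. By Lemma 5 a subsequence tends to some $\xi^\theta$. Then (7) contradicts Lemma 6. This proves (9).

The four vectors $\nu_{\alpha\beta}$ span $\mathbb R^3$, and

$$\sum_{\alpha,\beta}(2-\beta)\nu_{\alpha\beta}=0 .$$

All the weights are positive, so every unit vector has positive inner product with some $\nu_{\alpha\beta}$. By compactness this persists when the four vectors are slightly perturbed. The four inequalities (9) thus force $d_J(M)=0$. ∎

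For $n=6$ the condition in Lemma 7 is also sufficient. Multiplication by $A$ verifies that

$$
\mathcal M_6=\begin{bmatrix}
1&-6&0&0&2&2\\
2&-7&0&0&2&2\\
-4&-2&1&0&2&2\\
4&2&-2&1&-2&-2\\
5&-8&-1&1&1&2\\
1&-10&1&-1&4&3
\end{bmatrix}
+\frac1{100}\begin{bmatrix}4\\6\\0\\0\\7\\7\end{bmatrix}
\begin{bmatrix}-2&-1&1&1&1&1\end{bmatrix}.
$$

**THEOREM 8.** (a) *For every $n\geq6$, the Q-matrices near $\mathcal M_n$ lie in an analytic manifold of codimension three. In particular they have measure zero, and $\mathcal M_n$ is not in the closure of the interior of $\mathcal Q_n$.*

(b) *A matrix sufficiently near $\mathcal M_6$ is a Q-matrix iff its upper right $4\times2$ block has rank one. Thus $\mathcal Q_6$ is a manifold of dimension $33$ near $\mathcal M_6$.*

*Proof.* (a) The space $V_J(M)$ does not depend on $b_5(M)$. Adding a vector of $\operatorname{span}(e_1,e_2,e_3)$ to $b_5(M)$ adds the same vector to $d_J(M)$. Hence $d_J$ is a submersion, and Lemma 7 applies.

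(b) Here $J=\varnothing$ and $h=0$. The defect vanishes iff $a_5,a_6,b_5(M),b_6(M)$ are dependent, that is, iff $e_5,e_6,M_{\cdot5},M_{\cdot6}$ are dependent. Near $\mathcal M_6$ this is the stated rank condition. Necessity follows from Lemma 7.

Suppose that the condition holds. By (8) there is a relation

$$k(M):=b_5(M)+\lambda_1a_6=\lambda_2a_5+\lambda_3b_6(M),$$

with $\lambda_i\to1$ as $M\to\mathcal M_6$. Divide a plane into three sectors of angle $2\pi/3$. Let $P_M$ be linear on each sector and send the three dividing unit vectors to $b_5(M)$, $b_6(M)$, $k(M)$. The images of the sectors lie in

$$\mathcal C(b_5(M),b_6(M)),\qquad\mathcal C(b_5(M),a_6),\qquad\mathcal C(a_5,b_6(M)).$$

Therefore every value of

$$\Phi_M(s,t,u,v,\omega)=F_M(s,t,u,v,0,0)+P_M(\omega)$$

is a value of $F_M$.

At $M=\mathcal M_6$ we have $k=2e_4$, and $P_M$ is a homeomorphism onto the boundary of the three-dimensional cone

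$$\{Ge_4+Ee_5+Ce_6:\ |E|\leq C\leq G\}.$$

By Lemma 3, $\Phi_M$ vanishes only at zero. A solution of $\Phi_M=e_1$ has $u=r$, $v=|r|$ and $\Theta_\infty(s,t)=0$. The first component $|s|-|t|+3\epsilon|r|$ is negative at $(2,3)$ and positive at $(5,4)$, so there is exactly one solution. It has $s,t,u,v>0$, and $P_M(\omega)$ is a positive multiple of $14e_4+7e_5+7e_6=7b_5+\frac72k$. Thus $\Phi_M$ is linear near this solution, and is nonsingular there by uniqueness. Its degree is $\pm1$.

For nearby $M$ satisfying the rank condition, $\Phi_M$ is uniformly close to this map on the unit sphere and has the same degree. Being positively homogeneous, it is onto. Hence $F_M$ is onto. ∎

For large $n$, the equations of Lemma 7 determine nearly all of the matrix. Let

$$\Omega=\{(i,j):\ 7\leq i,j\leq n-1,\ \ j\neq i,\ \ j\neq i+1\}.$$

For $n\geq9$ this set has $(n-8)^2$ elements.

**THEOREM 9.** *Let $n\geq9$. The rational matrix $\mathcal M_n$ is a nondegenerate Q-matrix. It has a neighborhood in which all Q-matrices lie on the graph of one analytic map, which gives the entries in $\Omega$ as functions of the remaining $16n-64$ entries.*

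*Proof.* The first assertion is Lemma 3 and Theorem 4. For the second, note that $m=3$.

Perturb the trailing $N\times N$ block of $\mathcal M_n$ by $\delta=(\delta_{ij})_{1\leq i,j\leq N}$. Since $a_{6+i}=-e_{6+i}$, this adds $\sum_i\delta_{ij}e_{6+i}$ to $b_{6+j}$ and leaves the first six columns of $B$ fixed. Put

$$K=\begin{bmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{bmatrix},\qquad\mathbf 1=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad\zeta=(K+\delta_{JJ})^{-1}\mathbf 1,$$

where $\delta_{JJ}$ is the principal submatrix on $J$. By (8), the combination of the $b_{6+j}(M)$, $j\in J$, with coefficients $\zeta$ is congruent to

$$2(\mathbf 1^{\mathsf T}\zeta)e_1+\sum_{j=1}^Ne_{6+j}$$

modulo the $a_{6+j}$ with $j\notin J$. Also $b_5=a_5+b_6-a_6+4\epsilon h$. Consequently

$$d_J(M)=8\epsilon\big(\mathbf 1^{\mathsf T}(K+\delta_{JJ})^{-1}\mathbf 1-7\big)e_1 .$$

We have $K^{-1}\mathbf 1=(1,2,4)^{\mathsf T}$ and $\mathbf 1^{\mathsf T}K^{-1}=(4,2,1)$. For $J=\{i<k<j\}$, the differential of $d_J$ at $\mathcal M_n$ therefore annihilates $\delta$ iff

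$$4(\delta_{ii}+\delta_{kk}+\delta_{jj})+(8\delta_{ik}+2\delta_{ki})+(8\delta_{kj}+2\delta_{jk})+(16\delta_{ij}+\delta_{ji})=0.\tag{10}$$

Suppose that (10) holds for all triples and that the perturbation is supported in $\Omega$. The latter means that $\delta$ vanishes on its diagonal, its superdiagonal, and its last row and column. Taking $j=N$ gives

$$8\delta_{ik}+2\delta_{ki}=0\qquad(i<k<N).\tag{11}$$

In particular the subdiagonal vanishes. If $i+2\leq j<N$, choose $k$ between $i$ and $j$. Then (10) and (11) give both $16\delta_{ij}+\delta_{ji}=0$ and $8\delta_{ij}+2\delta_{ji}=0$. Hence $\delta=0$.

Thus the Jacobian of the family $(d_J)_J$ with respect to the entries in $\Omega$ has full column rank. Choose $(n-8)^2$ scalar components for which it is nonsingular. By the implicit function theorem, their common zero set near $\mathcal M_n$ is an analytic graph over the other $n^2-(n-8)^2=16n-64$ entries. By Lemma 7 this graph contains every nearby Q-matrix. ∎

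**COROLLARY.** *For $n\geq9$, every sufficiently small nonzero perturbation of $\mathcal M_n$ supported in $\Omega$ destroys the Q-property, and*

$$2n-1\leq\mu(n)\leq16n-64 .$$

*Proof.* Combine Theorems 1 and 9. ∎

## 6. CONCLUSION

Can a nondegenerate Q-matrix of large order have no nearby Q-matrices except its own positive row and column scalings? Such a matrix would attain the bound $2n-1$. Our results fix the order of growth of $\mu(n)$ but leave the constant between 2 and 16. Most of the gap comes from the first six rows and columns, which Theorem 9 leaves among the free parameters.

A second question concerns small orders. Openness first fails in order four [5], and Theorem 8 shows that density of the interior fails by order six. We have not decided whether every nondegenerate Q-matrix of order four or five is a limit of interior points.
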